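\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{p_{\mathrm{fail}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Lifted Robust Phase Retrieval:\\ The Rank Threshold for a Benign $\ell_1$ Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust phase retrieval seeks a signal in $\R^p$ from $n$ quadratic measurements, a fraction $\pf$ of which is corrupted arbitrarily. The $\ell_1$-loss recovers the signal exactly but can have spurious local minima, while its smoothed versions have a benign landscape but are biased by the corruptions. This paper shows that both advantages are obtained by keeping the $\ell_1$-loss and replacing the unknown vector with a $p\times r$ matrix, and it determines how large $r$ must be. For Gaussian sensing vectors, $Cp\le n\le p^{1.1}$ and $\pf$ below an absolute constant, the threshold is
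\[
\sqrt{n/p}+\pf\,n/p
\]
up to powers of $\log(n/p)$. With high probability: (1) above the threshold, for every adversarial corruption, every local minimum recovers the signal exactly and every other stationary point is a strict saddle, and (2) below the threshold, some corruption creates a sharp spurious local minimum, provided that at least $(n/p)^2$ measurements may be corrupted. In particular, $n=O(p)$ measurements and a constant number of columns give a benign landscape for the nonsmooth loss under a constant fraction of outliers.
\end{abstract}

\section{Introduction}

A basic task in statistics and imaging is to reconstruct a signal $x_\star\in\R^p$ from sensing vectors $a_1,\dots,a_n$ and the squared magnitudes $(a_i^\top x_\star)^2$. This is the phase retrieval problem, which arises in crystallography, optics and astronomy \cite{shechtman}. Its theory is well developed for exact measurements and Gaussian sensing vectors. The signal can be found by semidefinite programming \cite{phaselift} or by gradient descent from a spectral initialization \cite{wf}, and several smooth losses have a benign landscape, meaning that all their local minima are global \cite{sqw,cai}.

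In practice some measurements are grossly wrong. We consider the model
\begin{equation}\label{eq:model}
b_i=(a_i^\top x_\star)^2\ \text{ for } i\notin O,\qquad b_i \text{ arbitrary for } i\in O,
\end{equation}
where $O\subset[n]$ is an unknown set of outliers and $\pf=|O|/n$. The standard estimator minimizes
\begin{equation}\label{eq:l1}
\frac1n\sum_{i=1}^n\bigl|(a_i^\top x)^2-b_i\bigr| .
\end{equation}
Duchi and Ruan \cite{dr} proved that its global minima are exactly $\pm x_\star$ when $n/p$ is large and $\pf$ is small. Davis, Drusvyatskiy and Paquette \cite{ddp} located its stationary points in the noiseless case.

Zheng and Xue \cite{zx} raised the question of spurious local minima for \eqref{eq:l1} and obtained the first landscape theorem under corruption. They convolved the absolute value with a kernel of bandwidth $\delta$ and showed that, for $n\gtrsim p\log p$, all local minima of the smoothed loss lie within $O(\delta\pf)$ of $\pm x_\star$. Exact recovery then needs a second, nonsmooth stage. Wang, D\'iaz and Jiang \cite{wdj} recently showed that the smoothing cannot simply be dropped. For fixed $p\ge4$ and $n\to\infty$, the noiseless loss \eqref{eq:l1} has sharp spurious local minima with probability bounded away from zero. The kink of the absolute value thus produces both the exact recovery and the traps.

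In this paper we keep the kink and enlarge the search space, in the manner of Burer and Monteiro \cite{bm}. We study the lifted loss
\begin{equation}\label{eq:lift}
F(X)=\frac1n\sum_{i=1}^n\bigl|\|X^\top a_i\|^2-b_i\bigr|,\qquad X\in\R^{p\times r}.
\end{equation}
The case $r=1$ is \eqref{eq:l1}. The case $r=p$ parametrizes a convex program in about $p^2/2$ variables, which tolerates a constant fraction of outliers \cite{hand,hlx}. The factored form \eqref{eq:lift} appears in \cite{lsc}, and subgradient trajectories for overparametrized $\ell_1$ matrix sensing are analyzed in \cite{ding,mf}.

Existing landscape theorems do not cover \eqref{eq:lift} at small $r$. The closest are due to McRae \cite{mcrae1,mcrae2}, who proved that mild lifting makes the least-squares and amplitude losses benign. His argument, like that of Zhang \cite{zhang}, uses the second derivative of the loss, which is infinite at a kink. The general theory for constrained semidefinite programs needs $r$ of the order of the square root of the number of constraints \cite{bvb}, and this cannot be improved in general \cite{ww}. Here that would mean $r\asymp\sqrt n$. Our contributions are as follows.

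Firstly, we prove that \eqref{eq:lift} has no spurious local minimum once $r$ exceeds $\sqrt{n/p}+\pf n/p$ by a power of $\log(n/p)$. The positions and values of the outliers may depend on all the data. When $n$ is a large constant multiple of $p$, the rank is a constant and the problem has $O(p)$ variables. To our knowledge, this is the first benign landscape theorem for the nonsmooth $\ell_1$-loss in phase retrieval at a rank independent of $p$, with or without corruption. Compared with \cite{zx}, the lifting removes the bias, the bandwidth, the second stage and the factor $\log p$ in the sample size.

Secondly, we prove that both terms of the threshold are necessary. For $r\le c\sqrt{n/p}$, a spurious local minimum can be created by corrupting only $(n/p)^2$ measurements. For $r\le c\pf(n/p)/\log(n/p)$, one can be created by corrupting $\pf n$ measurements. Hence more data requires more lifting, in contrast with the constant rank that suffices for the amplitude loss \cite{mcrae2}.

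Thirdly, we give a way to analyze landscapes without any bound on the curvature of the loss. We count the kinks that can meet at a stationary point, and then construct a descent direction that is exactly tangent to all of them.

Section \ref{sec:method} sets up the framework. Sections \ref{sec:above} and \ref{sec:below} treat the landscape above and below the threshold, and Section \ref{sec:concl} concludes. All lemmas are proved in the appendices.

\section{Methodology}\label{sec:method}

We state the assumptions in Subsection \ref{sub:frame}, discuss stationary points in Subsection \ref{sub:stat}, give two properties of $F$ in Subsection \ref{sub:prop}, and outline the landscape in Subsection \ref{sub:over}.

We begin with notation. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and $\|M\|_\diamond=\|M\|_F+|\tr M|$. The $j$-th largest singular value is $\sigma_j$. The matrix $A$ has rows $a_i^\top$, and $A_J$ keeps the rows in $J$. A vector $v\in\R^n$ has $\|v\|_0$ nonzero entries, and $v_J$ is $v$ with the entries outside $J$ set to zero. We put
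\[
S_v=\sum_iv_ia_ia_i^\top,\qquad \bar S_v=S_v-\Bigl(\sum_iv_i\Bigr)\Id,\qquad \alpha=\frac np,\qquad L=\log\alpha .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{A General Framework}\label{sub:frame}

\begin{assumption}\label{ass:data}
The vectors $a_i$ are independent $N(0,\Id)$, the signal $x_\star$ is a fixed unit vector, and $b$ satisfies \eqref{eq:model} with $\pf\le p_0$.
\end{assumption}

\begin{assumption}\label{ass:size}
$\alpha_0\le\alpha\le p^{1/10}$.
\end{assumption}

Both assumptions are in force throughout. Here $p_0\le1/2$ is a small absolute constant fixed in the proof of Lemma \ref{lem:sharp}. The large absolute constant $\alpha_0$ is chosen last, so we may use $C\le L^c$ and $L^C\le\alpha^c$ for the finitely many constants that occur. The normalization of $x_\star$ is only a scaling.

The phrase \emph{with high probability} refers to an event that depends only on $A$ and has probability at least $1-C\exp(-cp/L)$. Conclusions drawn on such an event hold simultaneously for all $O$, $b$ and $r$.

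We write $Z=XX^\top$, $Z_\star=x_\star x_\star^\top$ and $y_i=a_i^\top x_\star$, and we call $\rho_i(Z)=a_i^\top Za_i-y_i^2$ the clean residual.

\subsection{Stationary Points and Kinks}\label{sub:stat}

An index $i$ is a \emph{kink} at $X$ if $a_i^\top Za_i=b_i$. Let $\mathcal S(X)$ be the set of $s\in[-1,1]^n$ with $s_i=\sign(a_i^\top Za_i-b_i)$ whenever $i$ is not a kink. The directional derivative of $F$ is
\[
F'(X;V)=\frac2n\max_{s\in\mathcal S(X)}\langle S_sX,V\rangle .
\]
We call $X$ \emph{stationary} if $S_sX=0$ for some $s\in\mathcal S(X)$, and we call such an $s$ a \emph{multiplier}. Every local minimum is stationary. A direction $V$ is \emph{tangent} if $a_i^\top VX^\top a_i=0$ for all kinks $i$.

The function $F$ is invariant under $X\mapsto XR$ for orthogonal $R$. We therefore call $X$ a \emph{sharp local minimum} if $F(X')\ge F(X)+\gamma\min_R\|X'R-X\|_F$ for some $\gamma>0$ and all $X'$ near $X$. The next lemma records standard optimality conditions, valid for arbitrary data.

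\begin{lemma}\label{lem:opt}
\begin{enumerate}
\item[(a)] Let $X$ be stationary and $V$ tangent. Suppose that $\langle S_s,VV^\top\rangle\le-\gamma n<0$ for every multiplier $s$. Then there is $U$ such that $F(X+tV+t^2U)\le F(X)-\gamma t^2/2$ for all small $t$.
\item[(b)] If $X$ has rank $r$ and $F'(X;V)>0$ whenever $VX^\top+XV^\top\ne0$, then $X$ is a sharp local minimum.
\end{enumerate}
\end{lemma}

\subsection{Properties of the Lifted Objective Function}\label{sub:prop}

The first property is a quantitative form of the robustness of the convex program, which is due to Hand \cite{hand}.

\begin{lemma}[Lifted sharpness]\label{lem:sharp}
With high probability, $F(X)-\min F\ge c\|XX^\top-Z_\star\|_*$ for all $X$, and the global minima are the matrices $x_\star w^\top$ with $\|w\|=1$.
\end{lemma}

The second property describes the other stationary points. For $\kappa>0$, let
\[
\cZ=\bigl\{Z\succeq0:\ \kappa\le\tr Z\le1/\kappa,\ \dist(x_\star,\range Z)\ge\kappa\bigr\},\qquad
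I(X)=O\cup\{i:\rho_i(Z)=0\}.
\]
The set $I(X)$ contains every kink, and outside it each multiplier equals $\sign\rho_i(Z)$.

\begin{lemma}[Negative direction]\label{lem:neg}
There is an absolute constant $\kappa>0$ such that, with high probability, every stationary $X$ with $Z\ne Z_\star$ satisfies:
\begin{enumerate}
\item[(a)] $x_\star^\top S_sx_\star\le-\kappa n$ for every multiplier $s$;
\item[(b)] $X=0$ or $Z\in\cZ$;
\item[(c)] at least $p_0n$ indices lie outside $I(X)$.
\end{enumerate}
\end{lemma}

\subsection{Overview of the Landscape}\label{sub:over}

By Lemma \ref{lem:neg}, each direction $x_\star w^\top$ has negative curvature at a nonglobal stationary point. It is usually not tangent, so the linear growth at the kinks defeats the quadratic decrease. The outcome depends on how the number of kinks compares with the number $pr$ of variables.
\begin{enumerate}
\item[(a)] \textbf{Rank below $\sqrt\alpha$.} At a suitable saddle, the mean eigenvalue of $S_s$ is at most $-cn/r$, while the bulk of its spectrum has width $O(\sqrt{np})$. The loss is then concave between kinks in almost all directions, which forces almost $pr$ kinks to meet. A few outliers block the remaining directions.
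\item[(b)] \textbf{Rank below $\pf\alpha$.} The adversary alone can supply more than $pr$ kinks.
\item[(c)] \textbf{Rank above both.} Far fewer than $pr$ kinks meet, and a small correction makes one of the directions $x_\star w^\top$ tangent.
\end{enumerate}

\section{Landscape Analysis above the Threshold}\label{sec:above}

\subsection{Benign Landscape}

\begin{theorem}\label{thm:benign}
Under Assumptions \ref{ass:data} and \ref{ass:size}, with probability at least $1-C\exp(-cp/\log\alpha)$, the following holds simultaneously for all $O$, $b$ and $r$ such that
\begin{equation}\label{eq:rank}
r\ \ge\ \sqrt\alpha\,\log^{64}\alpha+\pf\,\alpha\log^{12}\alpha .
\end{equation}
Every local minimum of $F$ satisfies $XX^\top=x_\star x_\star^\top$. Every other stationary point $X$ is a strict saddle: there are $V,U$ with $\|V\|_F\le1$ such that $F(X+tV+t^2U)\le F(X)-ct^2$ for all sufficiently small $t$.
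\end{theorem}

The logarithms are those of $n/p$, so they are constants when $n\asymp p$. We have not optimized their exponents. The noiseless case $O=\emptyset$ is included.

\subsection{Main Steps of the Proof}

In the first step we count kinks. A dimension count would allow about $pr$ of them. Stationarity allows far fewer.

\begin{lemma}[Few kinks]\label{lem:kinks}
With high probability, if \eqref{eq:rank} holds, then every stationary $X\neq0$ with $Z\ne Z_\star$ has $|I(X)|\le4pr/L^{12}$.
\end{lemma}

The reason is that a rough approximation of $Z$ determines most of the signs $s_i$. It thereby confines $X$ to a narrow spectral subspace of a known matrix, which gives a better approximation of $Z$. When $r\gg\sqrt\alpha$ this can be iterated, and the stationary points turn out to have too little metric entropy to fit many measurements exactly.

In the second step we show that these kinks cannot block the signal direction.

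\begin{lemma}[Transversality]\label{lem:trans}
With high probability, the following holds whenever \eqref{eq:rank} does. Let $X$ be stationary with $Z\ne Z_\star$, and let $w$ be a unit vector minimizing $\|Xw\|$. Then
\[
|x_\star^\top S_\lambda Xw|\le CL^{-1/2}\|S_\lambda X\|_F\qquad\text{for all $\lambda\in\R^n$ supported on $I(X)$.}
\]
\end{lemma}

Here $X$ depends on the data and may be arbitrarily ill-conditioned. The proof uses $\range X\subset\ker S_s$ and shows that most of this kernel has a substantial projection on every subspace in a large family. This is a form of no-gaps delocalization, a phenomenon identified by Rudelson and Vershynin \cite{rv}, which we need uniformly over data-dependent multipliers.

\begin{proof}[Proof of Theorem \ref{thm:benign}]
Let $X$ be stationary with $Z\neq Z_\star$. The space $\mathcal T=\{V:a_i^\top VX^\top a_i=0\text{ for }i\in I(X)\}$ consists of tangent directions. Its orthogonal complement consists of the matrices $S_\lambda X$ with $\lambda$ supported on $I(X)$. Let $V$ be the projection of $x_\star w^\top$ on $\mathcal T$. Lemma \ref{lem:trans} gives $\|V-x_\star w^\top\|_F\le CL^{-1/2}$. With high probability $\|S_s\|\le\|A\|^2\le4n$ for all $s\in[-1,1]^n$. Hence Lemma \ref{lem:neg}(a) gives, for every multiplier,
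\[
\langle S_s,VV^\top\rangle\le-\kappa n+CnL^{-1/2}\le-\kappa n/2 .
\]
Lemma \ref{lem:opt}(a) completes the proof.
\end{proof}

\section{Landscape Analysis below the Threshold}\label{sec:below}

\subsection{Spurious Local Minima}

For the converse, the set $O$ is fixed in advance and only the corrupted values depend on the data, as in the model of \cite{zx}.

\begin{theorem}\label{thm:spurious}
Under Assumptions \ref{ass:data} and \ref{ass:size}, there is an absolute constant $c_0>0$ with the following property. Fix $O$ and $r\ge1$ such that one of these conditions holds:
\begin{enumerate}
\item[(a)] $r\le c_0\sqrt\alpha$ and $|O|\ge\alpha^2$;
\item[(b)] $r\le c_0\,\pf\,\alpha/\log\alpha$.
\end{enumerate}
Then, with probability at least $1-Cp^{-1/2}$, there are nonnegative values $(b_i)_{i\in O}$ for which $F$ has a sharp local minimum of rank $r$ that is not global.
\end{theorem}

Theorems \ref{thm:benign} and \ref{thm:spurious} match up to powers of $\log\alpha$ for every $\pf\in[\alpha^2/n,\,p_0]$. When $n\asymp p$, the lower end of this range is a bounded number of outliers. We do not prove a converse for $O=\emptyset$.

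\subsection{Main Steps of the Proof}

Let $F_1(X)=\sum_{i\notin O}|\rho_i(XX^\top)|$ be the unnormalized loss of the $n_1=n-|O|$ inliers. Kinks and multipliers of $F_1$ involve only the inliers. The next two lemmas hold with probability at least $1-Cp^{-1/2}$.

\begin{lemma}\label{lem:vertex}
If $r\le c_0\sqrt\alpha$, then $F_1$ has a stationary point $X$ of rank $r$ with $Z\ne Z_\star$ such that the tangent directions form a space of dimension at most $\alpha^2$, and some multiplier has $|s_i|<1$ at every kink.
\end{lemma}

\begin{lemma}\label{lem:frame}
If $r\le\alpha$, then there is $X$ of rank $r$ with $X^\top x_\star=0$ such that
\[
F_1'(X;V)\ge-CLpr\,\|VX^\top+XV^\top\|_\diamond\qquad\text{for all }V.
\]
\end{lemma}

Lemma \ref{lem:vertex} is proved by applying Morse theory to the convolution-smoothed loss of \cite{zx} and letting the bandwidth tend to zero. Lemma \ref{lem:frame} is proved by minimizing $F_1$ subject to $X^\top x_\star=0$ and using duality.

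\begin{proof}[Proof of Theorem \ref{thm:spurious}]
Choose $X$ by Lemma \ref{lem:vertex} in case (a) and by Lemma \ref{lem:frame} in case (b), using the inliers only. Set $b_j=\|X^\top a_j\|^2$ for $j\in O$. With $M=VX^\top+XV^\top$,
\begin{equation}\label{eq:plant}
nF'(X;V)=F_1'(X;V)+\sum_{j\in O}|a_j^\top Ma_j| .
\end{equation}

In case (a), $S_sX=0$ gives $F_1'(X;V)=\sum_{i}(|a_i^\top Ma_i|-s_ia_i^\top Ma_i)$, where the sum is over the kinks of $F_1$. This is nonnegative, and it vanishes only if $V$ is tangent for $F_1$. The corresponding matrices $M$ form a space of dimension at most $\alpha^2\le|O|$ that is independent of $(a_j)_{j\in O}$. Each equation $a_j^\top Ma_j=0$ almost surely lowers the dimension by one until it reaches zero. Thus \eqref{eq:plant} is positive for $M\ne0$.

In case (b), $|O|\ge Lpr/c_0$ and $\|M\|_*\le\sqrt{2r}\|M\|_F$. By \eqref{eq:pz} and Lemma \ref{lem:unif}(d), the sum in \eqref{eq:plant} is at least $(c|O|-C\sqrt{|O|pr})\|M\|_\diamond$ for all $V$. For small $c_0$, Lemma \ref{lem:frame} shows again that \eqref{eq:plant} is positive for $M\neq0$.

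In both cases $X$ is a sharp local minimum by Lemma \ref{lem:opt}(b), and it is not global by Lemma \ref{lem:sharp}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the nonsmooth $\ell_1$-loss combines exact recovery under adversarial corruption with a benign landscape, once the signal is lifted to about $\sqrt{n/p}+\pf n/p$ columns. Up to logarithms, this number is necessary as soon as $(n/p)^2$ outliers are allowed. Three questions remain open: whether the logarithms can be removed, whether the lower bound $\sqrt{n/p}$ persists with no outliers at all, and how fast local methods leave the saddles of Theorem \ref{thm:benign}.

\appendix

\section{Gaussian Estimates}

We use standard Gaussian concentration and singular value bounds \cite{versh} without comment. If $\xi$ is a polynomial of degree at most two in Gaussian variables, hypercontractivity and the Paley--Zygmund inequality give $P(\xi^2\ge\E\xi^2/4)\ge c$. In particular,
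\begin{equation}\label{eq:pz}
\E|a_1^\top Ma_1|\ge c\|M\|_\diamond\qquad\text{for symmetric }M.
\end{equation}

We also use Gordon's inequality \cite{gordon}. Let $U_{ij},W_{ij}$ be centered Gaussian processes. If the increments of $U$ have variance at most those of $W$, with equality when the first index is unchanged, then $\E\min_i\max_jU_{ij}\ge\E\min_i\max_jW_{ij}$. For a diagonal $D$ and a standard Gaussian matrix $G$ with $j$ columns, comparing $u^\top DGq$ with $\langle g,Du\rangle+\|D\|\langle g',q\rangle$ gives
\begin{equation}\label{eq:gordon}
\min_{\|q\|=1}\|DGq\|\ge\|D\|_F-\|D\|(\sqrt j+C)\qquad\text{with probability at least }0.99 .
\end{equation}

Put $m=\lfloor p/L^2\rfloor$ and $h=100m$. Let $P_E$ be the orthogonal projector on a subspace $E$. For $H\subset[n]$, let $P_H$ be the projector on the span of $\{a_i:i\in H\}$.

\begin{lemma}\label{lem:unif}
Each of the following holds with high probability.
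\begin{enumerate}
\item[(a)] $\|A\|\le2\sqrt n$, and $\|A_J\|^2\le C(p+|J|\log(en/|J|))$ for all $J\neq\emptyset$.
\item[(b)] For all $|H|\le h$, the singular values of $A_H$ lie in $[\sqrt p/2,2\sqrt p]$ and $\|P_Hx_\star\|\le CL^{-1/2}$.
\item[(c)] For all $k\ge p$, all $v\in[-2,2]^n$ with $\|v\|_0\le k$, and all $\ell\le p$,
\begin{equation}\label{eq:kyfan}
\sigma_\ell(\bar S_v)\le\frac1\ell\sum_{j\le\ell}\sigma_j(\bar S_v)\le C\bigl(\sqrt{kp}+k\sqrt{L/\ell}+kL/\ell\bigr).
\end{equation}
Consequently, if $r\le\alpha^2$, $Q$ has at most $r$ orthonormal columns and $\rank M\le2r$, then
\begin{equation}\label{eq:frob}
\|\bar S_vQ\|_F\le C(\sqrt{kpr}+kL),\qquad|\langle S_v,M\rangle|\le C(\sqrt{kpr}+kL)\|M\|_\diamond .
\end{equation}
\item[(d)] For a fixed $J$ with $|J|\ge p$, a fixed $R>0$ and a fixed $1$-Lipschitz $\phi$ with $\phi(0)=0$,
\[
\sup_{\|M\|_*\le R}\Bigl|\sum_{i\in J}\bigl(\phi(a_i^\top Ma_i)-\E\phi(a_i^\top Ma_i)\bigr)\Bigr|\le CR\sqrt{|J|p}.
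\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are union bounds. For (b), there are at most $e^{Cp/L}$ sets $H$. Chi-square tails give $\|A_Hx_\star\|^2\le Cp/L$ for all of them, and $\|P_Hx_\star\|\le2\|A_Hx_\star\|/\sqrt p$.

For (c), it suffices to treat integers $k\le n$ and, by convexity, the at most $e^{CkL}$ vectors $v$ with entries in $\{0,\pm2\}$. The sum of the top $\ell$ singular values is the maximum of $\langle\bar S_v,UW^\top\rangle$ over $p\times\ell$ matrices with $\|U\|,\|W\|\le1$. At the cost of a factor $2$, restrict $U,W$ to a $1/4$-net of size $9^{p\ell}$. For fixed $v,U,W$, this inner product is a weighted sum of independent centered $\chi_1^2$ variables. The weights have Euclidean norm at most $2\sqrt{k\ell}$ and magnitude at most $2$. By Bernstein's inequality the sum is at most $C(\sqrt{k\ell u}+u)$ with probability $1-e^{-u}$. Take $u=C(p\ell+kL)$ and a union bound to get \eqref{eq:kyfan}. Summing the square of \eqref{eq:kyfan} over $\ell\le2r$ and using $\log r\le2L$ gives \eqref{eq:frob}.

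For (d), let $W$ be the supremum. Symmetrization, the contraction principle \cite[Theorem 4.12]{lt} and a net of the sphere give, for independent signs $\epsilon_i$ and $0<\theta\le c$,
\[
\E e^{\theta W/R}\le\E\exp\Bigl(4\theta\Bigl\|\sum_{i\in J}\epsilon_ia_ia_i^\top\Bigr\|\Bigr)\le2\cdot9^pe^{C|J|\theta^2}.
\]
Take $\theta=c\sqrt{p/|J|}$ and apply Markov's inequality.
\end{proof}

In the next two lemmas, $B$ is a standard Gaussian $n'\times p'$ matrix with $n'\le n$ and $p'\le p$. The first makes a typical spectral property very likely, at the price of a low-rank error.

\begin{lemma}\label{lem:rigid}
Let $D$ be diagonal with $\|D\|\le1$, let $P(B\in\mathcal G)\ge2/3$, let $\ell$ be a positive integer, and let $0<\tau\le\sqrt n$. With probability at least $1-e^{-\ell\tau^2/2}$, there is $B'\in\mathcal G$ with
\[
B^\top DB=B'^\top DB'+N+R,\qquad\|N\|\le5\tau\sqrt n,\qquad\rank R\le2\ell .
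\]
\end{lemma}

\begin{proof}
The set of $B'\in\mathcal G$ with $\|B'\|\le2\sqrt n$ has measure at least $1/2$. By Gaussian isoperimetry, with the stated probability it contains $B'$ with $\|B-B'\|_F\le\tau\sqrt\ell$. Write $B-B'=\Delta_1+\Delta_2$ with $\rank\Delta_1\le\ell$ and $\|\Delta_2\|\le\tau$. Adding $\Delta_2$ to $B'$ contributes $N$, and then adding $\Delta_1$ contributes $R$.
\end{proof}

\begin{lemma}\label{lem:deloc}
Let $n'\ge p_0n$, let $D$ be diagonal with entries $\pm1$, let $M$ be a fixed symmetric matrix, and put $T=B^\top DB+M$.
\begin{enumerate}
\item[(a)] For $4\le j<p'$, with probability at least $0.9$, at most $2j$ eigenvalues of $T$ lie in $[-cj\sqrt\alpha,cj\sqrt\alpha]$.
\item[(b)] Let $p'=p$, let $\|M-\mu\Id\|\le C\sqrt{np}$ for some $\mu\in\R$, and let $E$ be a fixed subspace of dimension $m$. With probability at least $2/3$,
\[
\|Tq\|/\sqrt{np}+\|P_Eq\|\ge cL^{-3}\|q\|\qquad\text{for all }q .
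\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N$ consist of the first $p'-j$ columns of $T$, and let $d_l$ be the distance from its column $l$ to the span of the others. Deleting row $l$ can only decrease this distance. After the deletion, the other columns depend only on the matrix $B_{-l}$ obtained by removing column $l$ of $B$, and their span has codimension at least $j$. Given $B_{-l}$, column $l$ is Gaussian with covariance $B_{-l}^\top B_{-l}$.

The event $\Omega=\{B^\top B\succeq cn\Id\}$ has probability at least $0.99$ and implies the same bound for $B_{-l}$. Anderson's inequality and $\E(1/\chi_j^2)=1/(j-2)$ give $\E[d_l^{-2}\mathbf 1_\Omega]\le C/(nj)$. The negative second moment identity $\sum_l\sigma_l(N)^{-2}=\sum_ld_l^{-2}$ \cite{tv} then gives $\sum_l\sigma_l(N)^{-2}\le C/(\alpha j)$ with probability at least $0.9$. So at most $j$ singular values of $N$ are at most $cj\sqrt\alpha$. Restoring $j$ columns adds at most $j$ to this count.

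(b) With probability at least $0.99$, $\|T-(\mu+\tr D)\Id\|\le C\sqrt{np}$. The claim is immediate if $|\mu+\tr D|\ge(C+1)\sqrt{np}$, so we may assume $\|T\|\le C\sqrt{np}$. Write $B=[B_1,B_2]$ and $T=(T_{ij})$ according to $E\oplus E^\perp$. Let $W\subset E^\perp$ be the spectral subspace of $T_{22}$ for eigenvalues of magnitude at most $cL^{-2}\sqrt{np}$. By (a), $\dim W\le m/4$ with probability at least $0.9$.

Condition on $B_2$. We have $T_{12}|_W=B_1^\top DB_2|_W+M_{12}|_W$. Projecting out the range of the second term leaves at least $3m/4$ independent centered Gaussian rows. Their covariance is at least $cn\Id$ when $B_2^\top B_2\succeq cn\Id$. Hence, outside a further event of probability $0.02$, $\|T_{12}q\|\ge c\sqrt{nm}\|q\|$ for all $q\in W$.

Now let $q$ be a unit vector and $\eta=\|Tq\|/\sqrt{np}+\|P_Eq\|$. Write $q=P_Eq+q_W+q'$ with $q_W\in W$ and $q'\perp E+W$. Then $\|T(q_W+q')\|\le C\eta\sqrt{np}$. The second block row gives $\|q'\|\le CL^2\eta$, and the first then gives $\|q_W\|\le CL^3\eta$. Thus $1\le CL^3\eta$.
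\end{proof}

\section{Proofs for Section \ref{sec:method}}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
(a) For small $t$, the residuals that are not kinks keep their signs, and the kinks have no term of order $t$. The total term of order $t$ is therefore $2t\langle S_sX,V\rangle/n=0$, where $s$ is any multiplier. Thus
\[
F(X+tV+t^2U)=F(X)+\frac{t^2}n\max_{s\in\mathcal S(X)}\bigl\{\langle S_s,VV^\top\rangle+2\langle S_sX,U\rangle\bigr\}+O(|t|^3).
\]
By linear programming duality, the minimum over $U$ of this maximum equals the maximum of $\langle S_s,VV^\top\rangle$ over the multipliers.

(b) If $R$ minimizes $\|X'R-X\|_F$ and $V=X'R-X$, then $X^\top V$ is symmetric. For such $V$ we have $\|VX^\top+XV^\top\|_F^2=2\|VX^\top\|_F^2+2\|X^\top V\|_F^2$, which is positive unless $V=0$. By compactness, $F'(X;V)\ge2\gamma\|V\|_F$ on this subspace for some $\gamma>0$. Finally, $F(X')=F(X)+F'(X;V)+O(\|V\|_F^2)$.
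\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
If a symmetric $M$ has at most one negative eigenvalue, then $\|M\|_*\le2\|M\|_\diamond$. By \eqref{eq:pz} and Lemma \ref{lem:unif}(d), there is an absolute $c_1>0$ with
\begin{equation}\label{eq:lower}
\sum_i|a_i^\top Ma_i|\ge c_1n\|M\|_*\qquad\text{for all such }M .
\end{equation}
By Lemma \ref{lem:unif}(a), we can fix $p_0$ so that, for all $|J|\le2p_0n$,
\begin{equation}\label{eq:upper}
\|A_J\|^2\le c_1n/4,\qquad\text{and hence}\qquad\sum_{i\in J}|a_i^\top Ma_i|\le c_1n\|M\|_*/4 .
\end{equation}
Take $M=Z-Z_\star$. For a unit vector $w$, the triangle inequality gives
\[
n\bigl(F(X)-F(x_\star w^\top)\bigr)\ge\sum_i|\rho_i(Z)|-2\sum_{i\in O}|\rho_i(Z)|\ge c_1n\|Z-Z_\star\|_*/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neg}]
Let $z$ be the component of $x_\star$ orthogonal to $\range X$. The loss is convex in $Z$ and $S_sX=0$, so
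\[
\tfrac12c_1n\|Z-Z_\star\|_*\le\langle S_s,Z-Z_\star\rangle=-x_\star^\top S_sx_\star=-z^\top S_sz\le4n\|z\|^2 .
\]
Projecting $Z-Z_\star$ on $(\range X)^\perp$ from the left gives $-zx_\star^\top$, so $\|Z-Z_\star\|_*\ge\|z\|$. Since $Z\ne Z_\star$, we get $z\neq0$ and then $\|z\|\ge c_1/8$. This proves (a), and also $\tr Z\le1+8/c_1$.

For (b) it remains to bound $\tr Z$ from below. Fix $t_1>0$ with $P(y_1^2\le t_1)\le p_0/4$. With high probability, at most $p_0n/2$ indices have $y_i^2\le t_1$. At most $4n\tr Z/t_1$ indices have $a_i^\top Za_i\ge t_1$. So if $\tr Z\le p_0t_1/8$, then $s_i=-1$ outside a set $J$ of size at most $2p_0n$. By \eqref{eq:lower} and \eqref{eq:upper}, $S_s\preceq-A^\top A+2A_J^\top A_J\prec0$, which forces $X=0$.

Finally, \eqref{eq:lower} and \eqref{eq:upper} show that more than $2p_0n$ clean residuals are nonzero. This proves (c).
\end{proof}

\section{Proofs for Section \ref{sec:above}}

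In this appendix $\sign0=1$, and $Q_Z$ is an orthonormal basis of $\range Z$.

\begin{lemma}\label{lem:small}
For $Z\in\cZ$ and $\omega>0$, we have $P(|\rho_1(Z)|\le\omega)\le C\omega\log(e+1/\omega)$. With high probability,
\begin{equation}\label{eq:near}
\#\{i:|\rho_i(Z)|\le\omega\}\le CLn\omega
\end{equation}
holds for all $Z\in\cZ$, both for all $\omega\ge\rank(Z)/\alpha$ and for $\omega=\omega_1:=L^2\alpha^{-1/4}$.
\end{lemma}

\begin{proof}
Given the projection of $a_1$ on $\range Z$, the value $u=a_1^\top Za_1$ is fixed and $y_1$ is Gaussian with variance at least $\kappa^2$. The conditional probability is thus at most $C\omega(u+\omega)^{-1/2}$. Now $u$ is a convex combination of variables $(\tr Z)g_j^2$ with $g_j\sim N(0,1)$. Jensen's inequality gives $\E(u+\omega)^{-1/2}\le\E(\kappa g_1^2+\omega)^{-1/2}\le C\log(e+1/\omega)$.

For $\omega=\omega_1$, apply Lemma \ref{lem:unif}(d) to $\phi(t)=\min(|t|,2\omega_1)$. The count is at most $CLn\omega_1+C\sqrt{np}/\omega_1$, and the first term dominates.

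For the other range, the bound is trivial when $\omega\ge1$. It suffices to treat each rank $r\le\alpha$ and each dyadic $\omega\in[r/\alpha,1]$. The matrices of rank $r$ in $\cZ$ contain an $\alpha^{-2}$-net in nuclear norm of size $e^{CprL}$. Since $n\omega\ge pr$, the Chernoff bound gives \eqref{eq:near} with $2\omega$ at every net point $Z'$. If $\|Z-Z'\|_*\le\alpha^{-2}$, then $\sum_i|\rho_i(Z)-\rho_i(Z')|\le4n\alpha^{-2}$, so at most $4p$ terms exceed $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kinks}]
Let $k=\lceil pr/L^{12}\rceil\ge p$ and $\zeta=L^{-20}$. By \eqref{eq:rank}, $|O|\le k$. The claim is trivial if $k>n/2$, so assume $k\le n/2$. Then $r\le\alpha^2$, and we may fix $r$ and take a union bound at the end. We show that fewer than $k$ clean residuals vanish.

\emph{Step 1: eigenvalues do not cluster.} With high probability, for every $\varepsilon\in\{0,\pm1\}^n$ with $\|\varepsilon\|_0\ge n/2$, each interval of length $\zeta\sqrt{np}$ contains at most $C\zeta p$ eigenvalues of $S_\varepsilon$.

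To see this, fix $\varepsilon$ and an integer $\mu$ with $|\mu|\le4n$. Apply Lemma \ref{lem:deloc}(a) to $S_\varepsilon-\mu\Id$ with $j=\lceil C\zeta p\rceil$, where $C$ makes the radius at least $3\zeta\sqrt{np}$. Then apply Lemma \ref{lem:rigid} with $\ell=j$ and $\tau=\zeta\sqrt p/5$. Outside an event of probability $\exp(-c\zeta^3p^2)$, at most $4j$ eigenvalues lie within $2\zeta\sqrt{np}$ of $\mu$. There are only $3^n(8n+1)$ pairs $(\varepsilon,\mu)$.

\emph{Step 2: leaving rows out.} For $|J|=k$, let $s^J(Z)$ have entries $\sign\rho_i(Z)$ outside $J$ and zero on $J$. Define
\[
\cZ_J=\Bigl\{Z\in\cZ:\ \rank Z\le r,\ \min_{\mu\in\R}\|(S_{s^J(Z)}-\mu\Id)Q_Z\|_F\le CL^2pr\Bigr\}.
\]
This set depends only on the rows outside $J$. Let $X$ be as in the lemma, with multiplier $s$. Then $s^J(Z)-s$ is supported on $J\cup I(X)$, which has size at most $CLpr$ by \eqref{eq:near}. Since $S_sQ_Z=0$, Lemma \ref{lem:neg} and \eqref{eq:frob} show that $Z\in\cZ_J$ for every $J$.

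\emph{Step 3: one refinement.} Diameters are taken in $\|\cdot\|_\diamond$. Let $\omega\ge r/\alpha$. We claim that every $\mathcal U\subset\cZ_J$ of diameter at most $\omega$ is a union of at most $\exp(C\zeta prL)$ sets of diameter at most $\zeta\omega$.

Fix $Z_0\in\mathcal U$, put $T_0=S_{s^J(Z_0)}$, and let $Z\in\mathcal U$. By \eqref{eq:frob} for sign vectors with $pr$ nonzero entries, fewer than $pr$ indices have $|\rho_i(Z)-\rho_i(Z_0)|>CL\omega$. By \eqref{eq:near}, $s^J(Z)$ and $s^J(Z_0)$ therefore differ in at most $CL^2n\omega$ places. Using \eqref{eq:frob} again,
\[
\|(T_0-\mu\Id)Q_Z\|_F\le CL^3n\omega\qquad\text{for some }\mu .
\]
Let $j=\lfloor\mu/(\zeta\sqrt{np})\rfloor$, and let $\Pi$ be the spectral projector of $T_0$ for $[(j-1)\zeta\sqrt{np},(j+2)\zeta\sqrt{np}]$. There are at most $Cp$ possibilities for $\Pi$, and $\rank\Pi\le C\zeta p$ by Step 1. Moreover,
\[
\|(\Id-\Pi)Q_Z\|_F\le CL^3\omega\sqrt\alpha/\zeta .
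\]

Split $Z=Z_1+Z_2$, where $Z_1$ carries the $\lceil\zeta r\rceil$ largest eigenvalues, so that $\|Z_2\|\le C/(\zeta r)$. The matrix $\tilde Z=Z_1+\Pi Z_2\Pi$ satisfies
\[
\|Z-\tilde Z\|_F\le2\|(\Id-\Pi)Q_Z\|_F\|Z_2\|\le\frac{CL^3\sqrt\alpha}{\zeta^2r}\,\omega\le\frac{\zeta\omega}4,
\]
because $r\ge\sqrt\alpha L^{64}$. Given $\Pi$, we can write $\tilde Z=YY^\top$ with $Y=[Y_1,\Pi Y_2]$, where $Y_1$ has $\lceil\zeta r\rceil$ columns and $Y_2$ has $r$ columns. So $Y$ lies in a ball of radius $C$ in a space of dimension at most $C\zeta pr$. Thus $\exp(C\zeta prL)$ cells suffice to determine $\Pi$ and to determine both $\tilde Z$ (in Frobenius norm) and $\tr Z$ within $\zeta\omega/4$. This proves the claim.

\emph{Step 4: the union bound.} The set $\cZ_J$ has diameter at most $C$. Applying Step 3 at most $L$ times shows that it contains a $(\zeta r/\alpha)$-net of size at most $\exp(C\zeta prL^2)\le e^k$. The existence of such a net depends only on the rows outside $J$. Whenever one exists, choose one, $\mathcal N_J$, using those rows only, and otherwise let $\mathcal N_J$ be empty.

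Suppose that $\rho_i(Z)=0$ for all $i\in J$, with $Z\in\cZ_J$. By \eqref{eq:frob}, some $Z'\in\mathcal N_J$ satisfies
\[
\sum_{i\in J}|\rho_i(Z')|\le C(\sqrt{kpr}+kL)\zeta r/\alpha\le k\eta,\qquad\eta:=CL^{-14}r/\alpha .
\]
For fixed $Z'\in\cZ$, Lemma \ref{lem:small} gives $\E e^{-|\rho_1(Z')|/\eta}\le C\eta L$. So, given the rows outside $J$, the displayed inequality has probability at most $(C\eta L)^k$. The total probability over $J$ and $Z'$ is at most
\[
\binom nke^k(C\eta L)^k\le\Bigl(C\,\frac{\alpha L^{12}}r\cdot\frac{r}{\alpha L^{13}}\Bigr)^k\le e^{-p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trans}]
If $\rank X<r$, then $Xw=0$ and there is nothing to prove. Otherwise put
\[
d=\min(r,\lfloor\alpha^2\rfloor),\qquad k=4pd/L^{12},\qquad\ell=\lfloor d/10\rfloor .
\]
Then $d\ge\sqrt\alpha L^{64}$. Also $|I(X)|\le k$, by Lemma \ref{lem:kinks} if $d=r$ and because $k\ge n$ otherwise. We fix $d$ and take a union bound at the end.

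For $\lambda\in\R^n$, let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the magnitudes of its entries and let $H$ index the $h$ largest. Put $|\lambda|_h^2=\sum_i\min(|\lambda_i|,\lambda_h^*)^2$. Split the sorted entries outside $H$ into blocks of size $h$. Lemma \ref{lem:unif}(b) gives
\begin{equation}\label{eq:light}
\|S_{\lambda_{H^c}}\|\le4p\sum_{j\ge1}\lambda^*_{jh}\le\frac{4p}h\sum_i\min(|\lambda_i|,\lambda_h^*)\le CL^2\sqrt{\|\lambda\|_0}\,|\lambda|_h .
\end{equation}

\emph{Step 1: test subspaces.} For each $I\subset[n]$ we construct a list of at most $e^{C|I|L}$ subspaces of dimension $m$, each determined by $A_I$. With high probability the lists have the following property. For every $\lambda$ supported on $I$ with $|\lambda|_h=1$, some $E$ in the list satisfies
\begin{equation}\label{eq:test}
\|P_Eq\|\le C\|S_\lambda q\|/\sqrt p+1/\alpha\qquad\text{for all unit }q .
\end{equation}

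Let $\theta=\alpha^2/\sqrt p$. Suppose first that $\lambda_m^*>\theta$. Let $H_1$ index the $m$ largest entries, and let $E$ be the span of $\{a_i:i\in H_1\}$. By Lemma \ref{lem:unif}(b) and \eqref{eq:light},
\[
\|P_Eq\|\le\frac2{\sqrt p}\|A_{H_1}q\|\le\frac4{p\theta}\|S_{\lambda_H}q\|\le\frac4{p\theta}\bigl(\|S_\lambda q\|+CL^2\sqrt n\bigr).
\]
This gives \eqref{eq:test}, and there are at most $2^{|I|}$ such subspaces.

Otherwise $H_1=\{i:|\lambda_i|>\theta\}$ has fewer than $m$ elements. Clip the entries of $\lambda$ to $[-\theta,\theta]$ and round them away from zero to the grid $\alpha^{-3}p^{-1/2}\mathbb Z$. The result $\lambda'$ is supported on $I$, with $|\lambda'|_h\ge1$ and entries of magnitude at most $2\theta$. We claim that, with high probability, all such grid vectors satisfy
\begin{equation}\label{eq:inter}
\sigma_{2m}(S_{\lambda'})\ge c\sqrt p .
\end{equation}

Fix $\lambda'$ and write $A=[G_1,G_2]$, where $G_1$ has $3m$ columns. Let $D=\diag(\min(|\lambda'_i|,(\lambda')_h^*))$, so that $\|D\|_F\ge1$ and $\|D\|\le\|D\|_F/\sqrt h$. By \eqref{eq:gordon}, with probability at least $0.99$ the smallest singular value of $DG_1$, and hence that of $\diag(\lambda')G_1$, is at least $1/2$. Conditioning on $G_1$, we see that the submatrix $G_2^\top\diag(\lambda')G_1$ of $S_{\lambda'}$ has $\sigma_{3m}\ge\sqrt p/4$ with probability at least $2/3$. Apply Lemma \ref{lem:rigid} to $\diag(\lambda')/(2\theta)$, with rank parameter $\lfloor m/2\rfloor$ and $\tau=c\sqrt p\,\alpha^{-5/2}$. It gives \eqref{eq:inter} outside an event of probability $\exp(-cp^2\alpha^{-5}L^{-2})$. There are at most $e^{CnL}$ grid vectors and $p\ge\alpha^{10}$, so the claim follows.

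Let $E$ be spanned by the top $m$ right singular vectors of $(\Id-P_{H_1})S_{\lambda'}$. By \eqref{eq:inter}, the corresponding singular values are at least $c\sqrt p$. Also $\|(\Id-P_{H_1})(S_\lambda-S_{\lambda'})\|\le4\sqrt p\,\alpha^{-2}$. This gives \eqref{eq:test}, and there are at most $e^{C|I|L}$ pairs $(H_1,\lambda')$.

\emph{Step 2: a coarse multiplier.} Let $s$ be a multiplier at $X$, and put $I=I(X)$ and $\ell_1=\lceil\sqrt\alpha\rceil$. Split $Z=Z_1+Z_2$, where $Z_1$ carries the $\ell_1$ largest eigenvalues. The eigenvalues of $Z_2$ are at most $C/\ell_1$ and sum to at most $C$, so
\[
|\langle\bar S_v,Z_2\rangle|\le\frac C{\ell_1}\sum_{j\le\ell_1}\sigma_j(\bar S_v).
\]
By \eqref{eq:kyfan} for sign vectors with $p\ell_1$ nonzero entries, fewer than $p\ell_1$ indices have $|a_i^\top Z_2a_i-\tr Z_2|>CL\alpha^{-1/4}$.

From a deterministic net of size $e^{Cp\ell_1L}$, choose $(Z',t')$ with $Z'\succeq0$, $\rank Z'\le\ell_1$, $\|Z_1-Z'\|_*\le1/\alpha$ and $|\tr Z_2-t'|\le1/\alpha$. At most $4n\alpha^{-3/4}$ indices have $|a_i^\top(Z_1-Z')a_i|>\alpha^{-1/4}$. Therefore $|\rho_i(Z)-\rho_i(Z')-t'|\le\omega_1$ for all but $Cn\alpha^{-1/2}$ indices.

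Define $s'_i=\sign(\rho_i(Z')+t')$ for $i\notin I$. For $i\in I$, let $s_i'$ be $s_i$ rounded toward zero to $\alpha^{-1}\mathbb Z$. By \eqref{eq:near}, $v=(s-s')_{I^c}$ has at most $CL^3n\alpha^{-1/4}$ nonzero entries. Let $\mu=\sum_iv_i$, an integer in $[-2n,2n]$. By \eqref{eq:kyfan},
\begin{equation}\label{eq:coarse}
S_s=S_{s'}+\mu\Id+\bar S_v+S_{(s-s')_I},\qquad\sigma_\ell(\bar S_v)\le CL^{-28}\sqrt{np},\qquad\|S_{(s-s')_I}\|\le4p .
\end{equation}

\emph{Step 3: delocalization.} Now fix, independently of the data, a set $I$ with $|I|\le k$ and $|I^c|\ge p_0n$, a grid vector $s'_I$, a net point $(Z',t')$, an integer $\mu\in[-2n,2n]$, and a position in the list of Step 1. There are at most $e^{CkL}=\exp(CpdL^{-11})$ such choices.

Condition on $A_I$ and on the components of the other rows in $\range Z'+\R x_\star$. This determines $s'$ and the test subspace $E$. Replacing those components with independent copies turns $A_{I^c}$ into a conditionally standard Gaussian matrix $B$. It changes $S_{s'}$ by a matrix of rank at most $2(\ell_1+1)\le\ell$.

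Apply \eqref{eq:kyfan} with support size $\min(k,n)$, and note that $kL\le p\ell$. It shows that we need only consider those $A_I$ for which $\sigma_\ell(\bar S_{s'_I})\le C\sqrt{np}$. For them, $S_{s'}+\mu\Id$ differs by rank at most $2\ell$ from a matrix $B^\top DB+M$ of the type in Lemma \ref{lem:deloc}(b). Combine that lemma with Lemma \ref{lem:rigid} for $\tau=cL^{-3}\sqrt p$. Outside an event of probability $\exp(-cpdL^{-6})$,
\begin{equation}\label{eq:del}
\|(S_{s'}+\mu\Id)q\|/\sqrt{np}+\|P_Eq\|\ge cL^{-3}\|q\|
\end{equation}
on a subspace of codimension at most $4\ell$. By a union bound, with high probability this holds for all the choices.

\emph{Step 4: conclusion.} Let $\lambda$ be supported on $I(X)$ with $|\lambda|_h=1$, and take $E$ from Step 1. Since $S_sX=0$, \eqref{eq:coarse} and \eqref{eq:del} give $\|P_Eq\|\ge cL^{-3}\|q\|$ on a subspace of $\range X$ of dimension at least $r-5\ell\ge d/2$. By \eqref{eq:test} and homogeneity,
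\[
\|S_\lambda X\|_F\ge\|Xw\|\,\|S_\lambda Q_Z\|_F\ge cL^{-3}\sqrt{pd}\,|\lambda|_h\|Xw\|
\]
for every $\lambda$ supported on $I(X)$. Together with \eqref{eq:light} and $\|\lambda\|_0\le k$, this gives $\|S_{\lambda_{H^c}}\|\,\|Xw\|\le CL^{-1}\|S_\lambda X\|_F$. Finally, $(\Id-P_H)S_{\lambda_H}=0$, so
\[
|x_\star^\top S_\lambda Xw|\le\|P_Hx_\star\|\,\|S_\lambda X\|_F+\|S_{\lambda_{H^c}}\|\,\|Xw\|\le CL^{-1/2}\|S_\lambda X\|_F .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:below}}

In this appendix, all indices run over the $n_1\ge n/2$ inliers, so $b_i=y_i^2$. By \eqref{eq:lower} and \eqref{eq:upper},
\begin{equation}\label{eq:coercive}
F_1(X)\ge cn(\|X\|_F^2-1).
\end{equation}
We call $\{X:X^\top x_\star=0\}$ the \emph{slice}.

\begin{proof}[Proof of Lemma \ref{lem:vertex}]
\emph{Step 1: the loss on the slice.} Let $\psi(u)=\E|u-y_1^2|$, let $t_0$ be the median of $y_1^2$, and put $\psi_0=\psi(t_0)$. Then $\psi(u)\ge\psi_0+c\min\{(u-t_0)^2,1\}$. On the slice, $\xi=a_i^\top Za_i-t_0$ is independent of $y_i$, and
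\[
\E\xi^2\ge(\tr Z-t_0)^2+2(\tr Z)^2/r\ge c/r .
\]
Hence $P(\xi^2\ge c/r)\ge c$, and $\E|\rho_i(Z)|\ge\psi_0+3c_2/r$ for an absolute $c_2>0$. Use Lemma \ref{lem:unif}(d) for $\tr Z\le C$ and \eqref{eq:coercive} for larger traces. If $c_0$ is small, then with high probability
\begin{equation}\label{eq:level}
F_1\ge n_1(\psi_0+2c_2/r)\ \text{ on the slice},\qquad\sum_i|t_0-b_i|\le n_1\Bigl(\psi_0+\frac{c_2}{2r}\Bigr),
\end{equation}
where the second bound is Bernstein's inequality.

\emph{Step 2: a saddle of index $r$.} This is a classical linking argument. Let $l_\delta$ be the convolution of $|\cdot|$ with a smooth even probability density supported in $[-\delta,\delta]$. It is smooth and convex, and it equals $|u|$ for $|u|\ge\delta$. By Sard's theorem, there is $G_\delta$ with $\|G_\delta\|_F\le\delta$ for which
\[
\Phi_\delta(X)=\sum_il_\delta(\rho_i(XX^\top))+\langle G_\delta,X\rangle
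\]
is a Morse function. It is coercive by \eqref{eq:coercive}. Its critical points are bounded uniformly in $\delta\le1$, because
\[
\langle\nabla\Phi_\delta(X),X\rangle\ge2\Bigl(F_1(X)-n\delta-\sum_ib_i\Bigr)-\delta\|X\|_F .
\]

Choose a regular value $\varphi$ between $n_1(\psi_0+c_2/r)$ and $n_1(\psi_0+1.5c_2/r)$. For small $\delta$, the set $\Omega=\{\Phi_\delta\le\varphi\}$ avoids the slice and contains the sphere $\{x_\star w^\top:\|w\|=1\}$. The map $X\mapsto x_\star x_\star^\top X/\|X^\top x_\star\|$ retracts $\Omega$ onto this sphere. Hence $H_r(\R^{p\times r},\Omega)\cong\tilde H_{r-1}(\Omega)\ne0$. Up to homotopy, the whole space is obtained from $\Omega$ by attaching one cell for each critical point above the level $\varphi$, with dimension equal to its index \cite{milnor}. So there is a critical point $X_\delta$ of index $r$ with $\Phi_\delta(X_\delta)>\varphi$.

With $s_i^\delta=l_\delta'(\rho_i)$, the Hessian at $X_\delta$ is
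\[
V\mapsto2\langle S_{s^\delta},VV^\top\rangle+4\sum_il_\delta''(\rho_i)(a_i^\top VX_\delta^\top a_i)^2 .
\]
If $S_{s^\delta}$ has $\nu_\delta$ negative eigenvalues, the first term is negative definite on a space of dimension $r\nu_\delta$. Since the index is $r$, at least $r(\nu_\delta-1)$ residuals satisfy $|\rho_i|<\delta$.

Let $\delta\to0$ along a subsequence. We obtain a stationary point $X$ of $F_1$, with a multiplier $s$ and kink set $K$, such that
\[
F_1(X)\ge n_1(\psi_0+c_2/r),\qquad|K|\ge r(\nu-1),
\]
where $\nu\le\liminf\nu_\delta$ is the number of negative eigenvalues of $S_s$.

\emph{Step 3: almost all eigenvalues are negative.} Since $S_sX=0$, we have $F_1(X)=-\sum_is_ib_i=-x_\star^\top S_sx_\star$. In particular, $x_\star\notin\range X$. Moreover,
\[
\sum_i|t_0-b_i|\ge\sum_is_i(t_0-b_i)=t_0\sum_is_i+F_1(X),
\]
so $\sum_is_i\le-cn/r$ by \eqref{eq:level}. For $\ell=\lceil\alpha L\rceil$, \eqref{eq:kyfan} gives $\sigma_\ell(\bar S_s)\le Cn/\sqrt\alpha$. For small $c_0$ it follows that $\nu\ge p-\ell$, and so $|K|\ge pr-r(\ell+1)\ge pr-\alpha^2$.

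\emph{Step 4: nondegeneracy.} For $r=1$, the facts in this step appear in \cite{wdj}. Almost surely all $y_i\ne0$, so $x_\star\notin\range X$ implies $(Z-Z_\star)a_i\ne0$ for all $i$. On the open set of pairs $(A,X)$ with this property, the map $(A,X)\mapsto(\rho_i)_{i\in K}$ is a submersion for each fixed $K$, since $\nabla_{a_i}\rho_i=2(Z-Z_\star)a_i$. By parametric transversality, for almost every $A$ the gradients $a_ia_i^\top X$, $i\in K$, are linearly independent at every zero. Thus $|K|\le p\rank X$. Since $\alpha^2<p$, we get $\rank X=r$. The tangent space has dimension $pr-|K|\le\alpha^2$.

It remains to exclude $|s_{i_0}|=1$ for some $i_0\in K$. Fix $K$ with $|K|\le pr$, fix $i_0\in K$, and fix the signs $s_i$ for $i\notin K\setminus\{i_0\}$. The remaining parameters are $Z$ of rank $r$ and $(s_i)_{i\in K\setminus\{i_0\}}$. They range over a set of dimension $N+|K|-1$, where $N=pr-r(r-1)/2$.

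For fixed parameters, $S_sZ=0$ imposes $N$ independent linear conditions on the symmetric matrix $S_s$. Almost surely the rows outside $K$ span $\R^p$, and where they do, the map from these rows to $S_s$ is a submersion onto the symmetric matrices. The $|K|$ equations $\rho_i(Z)=0$ involve separate rows in $K$ and have nonzero gradients. So the data satisfying all the equations have codimension $N+|K|$. Their union over the parameters is a semialgebraic set of codimension at least one, which has probability zero.
\end{proof}

For Lemma \ref{lem:frame} we need the lower edge of the spectrum to accuracy $O(p)$. Let $B$ be the $n_1\times(p-1)$ matrix of inlier rows restricted to $x_\star^\perp$, and put $T_v=B^\top\diag(v)B$. Write $\lambda_j^\uparrow$ for the $j$-th smallest eigenvalue.

\begin{lemma}\label{lem:edge}
Each of the following holds with probability at least $1-Ce^{-cp/\alpha}$.
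\begin{enumerate}
\item[(a)] For a fixed sign vector $\varepsilon$ with $\sum_i\varepsilon_i\ge2\sqrt{n_1p}+p$, we have $T_\varepsilon\succeq0$.
\item[(b)] For all sign vectors $\varepsilon$ and all $j\le2\alpha$, we have $\lambda^\uparrow_j(T_\varepsilon)\le\sum_i\varepsilon_i-2\sqrt{n_1p}+Cp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $B_\pm$ consist of the $n_\pm$ rows with $\varepsilon_i=\pm1$. Compare $u^\top B_+q+v^\top B_-q$ with $\langle g_+,u\rangle+\langle g_-,v\rangle+\sqrt2\langle g,q\rangle$, minimizing over unit $q,v$ and maximizing over unit $u$. Gordon's inequality and $\sqrt{n_+}+\sqrt{n_-}\le\sqrt{2n_1}$ give
\[
\E\min_{\|q\|=1}(\|B_+q\|-\|B_-q\|)\ge\sqrt{n_+}-\sqrt{n_-}-\sqrt{2p}-1\ge p/\sqrt{2n_1}-1 .
\]
The minimum is a $\sqrt2$-Lipschitz function of $B$, so concentration proves (a).

(b) Fix $D=\diag(\varepsilon)$. We tridiagonalize $T_\varepsilon$, in the spirit of \cite{trotter}. Start from a fixed unit vector $q_1$. Given $q_j$, let $v_j=Bq_j$. Let $\gamma_ju_j$ be the component of $Dv_j$ orthogonal to $u_1,\dots,u_{j-1}$, and let $\beta_jq_{j+1}$ be the component of $B^\top u_j$ orthogonal to $q_1,\dots,q_j$. Here $u_j,q_{j+1}$ are unit vectors and $\gamma_j,\beta_j>0$. In the basis $(q_j)$, the matrix $T_\varepsilon$ is tridiagonal, with diagonal $v_j^\top Dv_j$ and off-diagonal $\gamma_j\beta_j$.

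Reveal $Bq_1,B^\top u_1,Bq_2,\dots$ in order. Given the past, $\beta_j^2\sim\chi^2_{p-1-j}$ and $v_{j+1}=\beta_ju_j+\xi_j$, where $\xi_j$ is standard Gaussian in the complement of $u_1,\dots,u_j$. Also $\gamma_{j+1}$ is at least the norm of the projection of $D\xi_j$ on the complement of $u_1,Du_1,\dots,u_j,Du_j$. This projection is standard Gaussian in dimension at least $n_1-2j$. Gaussian and chi-square tails now show that, with probability at least $2/3$, for all $j\le p^{1/3}$,
\[
v_j^\top Dv_j\le\tr D+3p,\qquad\gamma_j\beta_j\ge\sqrt{n_1p}-p .
\]

The normalized alternating sum of $\lceil\sqrt\alpha\rceil$ consecutive vectors $q_j$ then has Rayleigh quotient at most $\tr D-2\sqrt{n_1p}+7p$. Sums over blocks separated by one index are orthogonal and $T_\varepsilon$-orthogonal, and there is room for $5\alpha^2$ blocks. So at least $5\alpha^2$ eigenvalues obey this bound. Apply Lemma \ref{lem:rigid} with $\ell=\lceil2\alpha^2\rceil$ and $\tau=p/\sqrt n$. It gives the claim for $\varepsilon$ outside an event of probability $e^{-n}$, and there are at most $2^n$ sign vectors.
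\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
Let $X_0$ minimize $F_1$ on the slice, and put $Z_0=X_0X_0^\top$. This problem depends only on $B$ and $b$, and $b$ has a density and is independent of $B$. By Sard's theorem, almost surely $(b_i)_{i\in K}$ is a regular value of $X\mapsto(\|X^\top a_i\|^2)_{i\in K}$ on the slice, for every $K$. Hence $X_0$ has at most $pr$ kinks and a unique multiplier $s$ for the restricted problem. It satisfies $T_sX_0=0$.

We claim that there is $Q$ with $r$ orthonormal columns in $x_\star^\perp$, determined by $(B,b)$, such that
\begin{equation}\label{eq:frame}
\range X_0\subset\range Q,\qquad\|T_sQ\|_F\le CLpr .
\end{equation}
This is clear if $\rank X_0=r$. Otherwise $X_0w=0$ for some unit $w$, and $uw^\top$ is tangent for every $u\perp x_\star$. Since the multiplier is unique, Lemma \ref{lem:opt}(a) applied on the slice gives $T_s\succeq0$.

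Choose $t>0$ so that the signs $s_i^\circ=\sign(t-b_i)$ have sum between $2\sqrt{n_1p}+p$ and $2\sqrt{n_1p}+p+2$. They are independent of $B$, so $T_{s^\circ}\succeq0$ by Lemma \ref{lem:edge}(a). Therefore
\[
-\sum_is_ib_i=F_1(X_0)\ge\sum_is_i^\circ(a_i^\top Z_0a_i-b_i)\ge-\sum_is_i^\circ b_i .
\]
On the other hand, $(s_i-s_i^\circ)(b_i-t)\ge0$ for each $i$. It follows that
\[
\sum_is_i\le\sum_is_i^\circ\le2\sqrt{n_1p}+2p .
\]
The vector $s$ differs from a sign vector $\varepsilon$ in at most $pr$ entries, so $\sigma_r(\bar S_{s-\varepsilon})\le CLp\sqrt r$ by \eqref{eq:kyfan}. Weyl's inequality and Lemma \ref{lem:edge}(b) with $j=2r$ give
\[
0\le\lambda_r^\uparrow(T_s)\le\sum_is_i-2\sqrt{n_1p}+CLp\sqrt r\le CLp\sqrt r .
\]
Let $Q$ consist of eigenvectors for the $r$ smallest eigenvalues, chosen so that their span contains $\range X_0\subset\ker T_s$. This proves \eqref{eq:frame}.

Given $(B,b)$, the signs of the $y_i$ are independent and uniform. So $Q^\top S_sx_\star=\sum_is_iy_iQ^\top a_i$ has conditional second moment at most $r\|B\|^2\max_ib_i$, which is at most $Cnr\log n$ outside an event of probability $C/n$. By Markov's inequality, its norm is at most $pr$ with probability at least $1-Cp^{-1/2}$. Together with \eqref{eq:frame}, this gives $\|S_sQ\|_F\le CLpr$.

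Let $XX^\top=Z_0+\eta QQ^\top$, with $\eta>0$ so small that all nonzero residuals keep their signs. Then $X$ has rank $r$ and lies in the slice. Any sign vector $\tilde s$ of the residuals at $X$ differs from $s$ in at most $pr$ entries. Let $M=VX^\top+XV^\top$ and $P=QQ^\top$. Since $M=MP+PM(\Id-P)$, we have $|\langle S_s,M\rangle|\le2\|S_sQ\|_F\|M\|_F$. By \eqref{eq:frob},
\[
F_1'(X;V)\ge\langle S_s,M\rangle+\langle S_{\tilde s-s},M\rangle\ge-CLpr\|M\|_\diamond .\qedhere
\]
\end{proof}

\end{document}
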